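# PIECEWISE HÖLDER CONTINUITY OF SPARSE, PURELY TIME-DEPENDENT BOUNDARY CONTROLS OF QUASILINEAR PARABOLIC PDEs UNDER A KELLEY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse optimal control of a quasilinear parabolic PDE without Tikhonov regularization, for a Lipschitz target and finitely many Lipschitz Neumann actuators on a $C^2$ part of the boundary. Wherever an explicit Kelley matrix is positive definite, stationary controls have isolated jumps and are Hölder continuous up to these jumps. The matrix condition always holds for a linear equation, and no arc structure is assumed. The result covers seven sparsity functionals, with certain degenerate ties excluded for two of them. The Hölder exponent is given by a formula in the overlap of the actuators, which is sharp for two actuators and the $L^1$-penalty. For this penalty, non-overlapping actuators enter and leave singular arcs continuously, with exponent $1/4$.

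## 1. Introduction

We investigate the shape in time of sparse optimal controls when the objective functional contains no Tikhonov term. The problems under consideration are

$$
\min_{y,u}\ \tfrac12\|y-y_d\|_{L^2(I\times\Omega)}^2+\beta j_k(u)\quad\text{s.t.}\quad u_a\le u(t)\le u_b,\qquad k\in\{1,\dots,7\},\tag{P$_k$}
$$

$$
\partial_ty-\nabla\cdot\xi(y)\mu\nabla y=Bu:=\sum_{i=1}^mu_ib_i,\qquad y(0)=y_0.\tag{Eq}
$$

Here $I=(0,T)$, $\beta>0$, and the actuators $b_i$ are fixed fluxes on the Neumann boundary. The penalties are those of Hoppe and Neitzel [18]:

$$
j_1(u)=\sum_i\|u_i\|_{L^1(I)},\qquad j_2(u)=\sum_i\|u_i\|_{L^2(I)},\qquad j_3(u)=\int_I|u(t)|_2\,dt,
$$

$$
j_4(u)=\Big(\sum_i\|u_i\|_{L^1(I)}^2\Big)^{1/2},\quad j_5(u)=\Big(\int_I|u(t)|_1^2\,dt\Big)^{1/2},\quad j_6=\tfrac12j_4^2,\quad j_7=\tfrac12j_5^2 .
$$

Sparse control of PDEs goes back to Stadler [22]; for directional sparsity see [10, 17]. Building on [3], the paper [18] derives optimality conditions and sparsity patterns for these seven functionals. With a Tikhonov term, the control inherits regularity from the adjoint state through a projection formula. Without it, the pointwise optimality conditions leave the control undetermined where the switching function is at its threshold, and this can happen on whole intervals, the singular arcs. These conditions alone do not exclude that an actuator jumps infinitely often in finite time, as in Fuller's problem [25].

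Much of the literature on unregularized problems addresses second-order conditions and stability; see, *e.g.*, [11, 12, 13, 16]. Singular arcs of parabolic problems with distributed actuators are studied in [2, 4]. In [2, Hypothesis 3.2], the existence of one-sided limits of the control at junctions is an assumption. Switching points of boundary controls are analyzed in [15, 23] for the one-dimensional heat equation with observation at the final time, where the adjoint state is analytic. For ODEs there is the junction theorem of McDanell and Powers [20]. Under the strict form of Kelley's condition [19], a piecewise analytic scalar control that joins a singular arc of order one either jumps or is continuously differentiable. We are not aware of a regularity or junction theorem for (P$_k$), even for the linear heat equation.

The present paper provides both, and the outcome differs from the ODE case. A Neumann actuator produces singular arcs of the fractional order $3/4$. Indeed, we show that the switching function $\psi$ locally satisfies

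$$
(-\partial_t^2)^{3/4}\psi+\kappa(t)\bar u=f,\qquad \kappa,f\in C^\delta,\quad\delta>\tfrac14,\tag{1.1}
$$

with an explicit matrix $\kappa$. Together with the optimality condition, this is a fractional obstacle problem in time with several phases and several coupled components. Where $\kappa$ is positive definite, and apart from degenerate ties for $j_5$ and $j_7$, we prove that $\bar u$ is piecewise Hölder continuous. For two actuators and $j_1$ the sharp threshold for the exponent is

$$
\frac1{2\pi}\arcsin\frac{\det\kappa}{\kappa_{11}\kappa_{22}} .
$$

The closest earlier results on problems like (1.1) are scalar. Optimal regularity for one phase is proved in [7, 8]. For two phases and the present order, Allen, Lindgren and Petrosyan [1] obtain $C^{1,1/2}$-regularity and show that the phases can touch. That regularity corresponds to mere boundedness of $\bar u$. Our Theorem 3.1, which is confined to one independent variable, allows arbitrary polytopes and uses no comparison principle.

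We rely on several known techniques: the extension of Caffarelli and Silvestre [9], the monotonicity formulas of Almgren and Weiss as used in [1, 8, 24], regularity by blow-up and a Liouville theorem [21], and paralinearization [5].

## 2. Problem setting and main results

### 2.1. Notation and assumptions

We write $A=-\nabla\cdot\mu\nabla$. Function spaces without a domain refer to $\Omega$, and the subscript $D$ indicates zero values on $\partial\Omega\setminus\Gamma_N$. The outer unit normal is $\mathbf n$. The normal cone of a convex set $P$ is $\mathcal N_P$, and $\phi\in\mathcal N_P(u)$ includes the statement $u\in P$. For non-integer $\gamma>0$, $C^\gamma$ is the usual Hölder space. Regularity statements refer to suitable representatives. Our first assumption is taken from [18].

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, $\Gamma_N\subset\partial\Omega$ is relatively open, and $\Omega\cup\Gamma_N$ is Gröger regular with volume-preserving charts. The function $\xi\in C^{2,1}_{\rm loc}(\mathbb R)$ lies between two positive constants. The matrix $\mu$ is measurable, symmetric, bounded and uniformly elliptic. For some $q\in(d,4)$ the map $A+1\colon W_D^{1,q}\to W_D^{-1,q}$ is an isomorphism. Finally, $y_0\in(W_D^{-1,q},W_D^{1,q})_{1-1/s,s}$ with $0<\frac1s<\frac12(1-\frac dq)$.

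**Assumption 2.2.** The $b_i$ are linearly independent Lipschitz functions on $\partial\Omega$, supported in a compact set $\Sigma\subset\Gamma_N$, and act by $\langle b_i,\zeta\rangle=\int_\Sigma b_i\zeta\,dS$. Near $\Sigma$, the domain is of class $C^2$ and $\mu$ is Lipschitz. The target $y_d$ is Lipschitz on $\bar I\times\bar\Omega$. The bounds are constant, with $u_{a,i}<0<u_{b,i}$.

Both assumptions hold throughout. We set $U=\prod_i[u_{a,i},u_{b,i}]$ and fix

$$
\tfrac14<\delta<\min\{\tfrac5{16},\tfrac12(1-\tfrac1q)\}.
$$

We use the following facts from [18, Section 4.1]. For $u\in L^\infty(I,\mathbb R^m)$, equation (Eq) has a unique solution

$$
y\in W^{1,s}(I,W_D^{-1,q})\cap L^s(I,W_D^{1,q})\hookrightarrow C^\theta(\bar I,C(\bar\Omega))\quad\text{for some }\theta\in(0,1).\tag{2.1}
$$

The adjoint equation $-\partial_tp+\xi(y)Ap=y-y_d$, $p(T)=0$, has a unique solution with

$$
p\in C(\bar I,W_D^{1,q}),\qquad\partial_tp,\ Ap\in L^r(I,L^r)\quad\text{for all }r<\infty.\tag{2.2}
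$$

Moreover, $(L^q,\operatorname{Dom}_{L^q}A)_{\tau,1}\hookrightarrow W_D^{1,q}$ for $\tau\in(\frac12,1)$. In particular,

$$
\|\zeta\|_{W^{1,q}}\le C\|\zeta\|_{L^4}^{7/16}\|(A+1)\zeta\|_{L^4}^{9/16}\qquad\text{for }\zeta\in\operatorname{Dom}_{L^4}A.\tag{2.3}
$$

The *switching function* is $\psi=-B^*p$. An admissible control $\bar u$ is *stationary* if it minimizes $\beta j_k(u)-\int_I\psi\cdot u\,dt$ among the admissible controls, where $\psi$ belongs to $\bar u$. Every $L^2$-local solution of (P$_k$) is stationary [18, Theorem 3.2 and Proposition 4.2]. We disregard the trivial case $\bar u\equiv0$.

### 2.2. Main results

Define the *Kelley matrix* by

$$
\kappa_{ij}(t)=\int_\Sigma\frac{\omega(t)\,b_ib_j}{\sqrt{2\,\xi(y(t))\,\mathbf n\cdot\mu\mathbf n}}\,dS,\qquad\omega=1-\xi'(y)Ap.\tag{2.4}
$$

Proposition 4.2 shows that the trace of $\omega(t)$ exists and that $\kappa$ is continuous on $I$. The matrix $\kappa(t)$ is positive definite whenever $\omega(t)>0$ on $\Sigma$, hence always if $\xi$ is constant.

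For subspaces $X,Y$ of a Euclidean space, the cosine of their Friedrichs angle is

$$
c(X,Y)=\max\{v\cdot w:\ v\in X,\ w\in Y,\ v,w\perp X\cap Y,\ |v|,|w|\le1\}<1 .
$$

If $\kappa(t)$ is positive definite, we use it as the inner product of $\mathbb R^m$ and define the *overlap* $\varrho_k(t)$ as follows.

- For $k=1,4,6$, it is the maximum of $c(X,Y)$ over all coordinate subspaces $X,Y$.
- For $k=5,7$, it is the maximum over their intersections with $\{v:\sum_i\operatorname{sgn}(\psi_i(t))v_i=0\}$.
- For $k=2,3$, it is zero.

The associated exponent is

$$
\sigma_*(\varrho)=\frac1{2\pi}\arcsin(1-\varrho^2)\in(0,\tfrac14].
$$

For $k=5,7$ the activation threshold is $\eta(t)=c_k|\bar u(t)|_1$, where $c_5=\beta/j_5(\bar u)$ and $c_7=\beta$. It is locally Lipschitz; see Section 4.2. We call $t$ *exceptional* if $|\psi_i(t)|=\eta(t)$ for at least two indices and, in addition, $|\bar u(t)|_1$ is one of the finitely many numbers $|v|_1$ with $v\in\prod_i\{u_{a,i},0,u_{b,i}\}$.

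**Theorem 2.3** (Piecewise Hölder continuity). *Let $\bar u$ be stationary for* (P$_k$)*, and let $\kappa(t_0)$ be positive definite at some $t_0\in I$. If $k\in\{5,7\}$, suppose that $t_0$ is not exceptional.*

1. *For every $0<\sigma<\sigma_*(\varrho_k(t_0))$ there is $\varepsilon>0$ such that $\bar u$ is uniformly $\sigma$-Hölder continuous on $(t_0-\varepsilon,t_0)$ and on $(t_0,t_0+\varepsilon)$.*
2. *Suppose that $\bar u$ jumps at $t_0$. If $k\in\{1,4,6\}$, then near $t_0$ some component vanishes identically on one side and is equal to a control bound on the other. If $k=3$, then near $t_0$ the control vanishes on one side and takes values in $\partial U$ on the other.*

If $y_0=0$, then $\kappa$ extends continuously to $t=0$, and we obtain a global statement.

**Corollary 2.4.** *Let $y_0=0$, $k\in\{1,3,4,6\}$, and let $\bar u$ be stationary with $\kappa$ positive definite on $[0,T)$. Then $[0,T]$ splits into finitely many intervals on each of which $\bar u$ is uniformly Hölder continuous. For constant $\xi$ the condition on $\kappa$ is automatic.*

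For $k\in\{1,4,6\}$, a *singular arc* of $\bar u_i$ is an open interval on which $\bar u_i\notin\{u_{a,i},0,u_{b,i}\}$ a.e.

**Theorem 2.5** (Junction law). *Let $k\in\{1,4,6\}$ and let $\bar u$ be stationary. Suppose that $b_ib_j=0$ for all $j\ne i$ and that $\kappa_{ii}(t_0)>0$ at some $t_0\in I$. Then, near $t_0$, either $\bar u_i$ is a single step between $0$ and a control bound, or $\bar u_i\in C^{1/4}$.*

*If $t_0$ separates an interval on which $\bar u_i$ is constant from a singular arc, then $\bar u_i$ is continuous at $t_0$, and on the singular arc*

$$
\bar u_i(t)=\bar u_i(t_0)+c\,|t-t_0|^{1/4}+O(|t-t_0|^\delta)\qquad\text{for some }c\in\mathbb R.
$$

For $m=2$ we have $\varrho_1=|\kappa_{12}|/\sqrt{\kappa_{11}\kappa_{22}}$. The corresponding exponent is attained when one actuator takes over from the other.

**Theorem 2.6** (Sharpness). *Let $k=1$, $m=2$, $\xi\equiv1$, $y_0=0$, and let $\partial\Omega$ and $\mu$ be smooth near $\Sigma$. For every $t_0\in I$ there is a Lipschitz target such that, near $t_0$, the unique optimal control is*

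$$
\bar u(t)=\big(a_1(t-t_0)_+^{\sigma},\ a_2(t_0-t)_+^{\sigma}\big),\qquad\sigma=\sigma_*(\varrho_1),\quad a_1a_2\ne0 .
$$

For $b_1b_2=0$ this also shows that the exponent $1/4$ in Theorem 2.5 is optimal.

### 2.3. Plan of the paper

Section 3 treats an abstract nonlocal inclusion on the real line and does not involve the state equation. In Section 4 we derive (1.1), fit the seven functionals into the abstract setting, and prove the first three results. Section 5 contains the construction for Theorem 2.6.

## 3. Regularity on an abstract level

In this section $\mathbb R^m$ carries an arbitrary inner product, to which all normal cones refer. Let $L$ and $\Lambda$ be the Fourier multipliers $|\nu|^{1/2}$ and $|\nu|^{3/2}$ on $\mathbb R$, so that $L\Lambda=-\partial_t^2$. We write $\Lambda\phi=-w$ in the weaker form $\ddot\phi=Lw$. This form is unchanged if we add affine functions to $\phi$ and constants to $w$.

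A family of polyhedra has *overlap at most* $\varrho$ if $c(X,Y)\le\varrho$ for all linear spaces $X,Y$ parallel to the affine hulls of faces of its members.

**Theorem 3.1.** *Let $P_+,P_-$ be convex polytopes with overlap at most $\varrho<1$. Let $u,e\in L^\infty(\mathbb R,\mathbb R^m)$, and let $\phi$ be continuous with $\ddot\phi=L(u+e)$. Suppose that, for almost all $s,t$ near $0$,*

$$
\phi(t)\in\mathcal N_{P_\pm}(u(t))\quad\text{if }\pm t>0,\tag{3.1}
$$

$$
|e(t)|\le C|t|^\delta,\qquad|e(t)-e(s)|\le C|t-s|^\delta+C|s|^\delta|u(t)-u(s)|.\tag{3.2}
$$

*Then there is $g\in\mathbb R^m$ such that, for each $0<\sigma<\sigma_*(\varrho)$, the function $u-\frac g2\operatorname{sgn}$ is of class $C^\sigma$ near $0$.*

*If $P_+=P_-=P$, $\phi(0)=0$ and $g\ne0$, there is a linear functional, not constant on $P$, that $u(t)$ maximizes over $P$ for small $t>0$ and minimizes for small $t<0$.*

### 3.1. Potentials and integral identities

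Put $\|w\|_R^2=\frac1{2R}\int_{-R}^R|w|^2dt$, and let $\mathcal G$ be the space with norm $\sup_{R\ge1}R^{-\delta}\|w\|_R$. For $w\in\mathcal G$, $\iota\in\{0,1\}$ and $Z=(t,x)$ with $x\ge0$, set

$$
\mathcal I_\iota w(Z)=\sqrt{\tfrac2\pi}\int_{\mathbb R}\Big[\big((t-s)^2+x^2\big)^{1/4}-|s|^{1/2}+\frac{t\operatorname{sgn}s}{2|s|^{1/2}}\mathbf 1_{|s|>\iota}\Big]w(s)\,ds .
$$

We use $\mathcal I_0$ only if $|s|^{-1/2}w$ is integrable near $0$. In that case

$$
|\mathcal I_0w(Z)|\le C\int_{\mathbb R}\min\{|Z||s|^{-1/2},|Z|^2|s|^{-3/2}\}\,|w(s)|\,ds.\tag{3.3}
$$

For bounded $w$, scaling gives $|\mathcal I_0w|+|Z||\nabla\mathcal I_0w|\le C|Z|^{3/2}$.

We use the same symbols for the restrictions to $x=0$. The Fourier transform of $\sqrt{2/\pi}\,|t|^{1/2}$ is the finite part of $-|\nu|^{-3/2}$. Hence the solutions of $\ddot\phi=Lw$ are the functions $\phi=\mathcal I_1w+\ell$ with $\ell$ affine, and they belong to $H^{3/2}_{\rm loc}$. The map $\mathcal I_1\colon\mathcal G\to H^1_{\rm loc}(\mathbb R)$ is bounded. It turns bounded sequences that converge weakly in $L^2_{\rm loc}$ into locally uniformly convergent ones.

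For $0\le\sigma<\frac12$, Fourier transformation of homogeneous distributions gives

$$
L\,t_+^\sigma=\frac{\Gamma(1+\sigma)\Gamma(\frac12-\sigma)}{\sqrt2\,\pi}\Big(\rho(\sigma)\,t_+^{\sigma-1/2}-(-t)_+^{\sigma-1/2}\Big),\qquad\rho(\sigma)=\cos\pi\sigma-\sin\pi\sigma .
$$

Consequently, with some $C_\sigma>0$ and for $\pm t>0$,

$$
w=g_\pm|t|^\sigma\quad\Longrightarrow\quad\mathcal I_0w=C_\sigma\big(\rho(\sigma)g_\pm-g_\mp\big)|t|^{3/2+\sigma}.\tag{3.4}
$$

The function $\rho$ decreases from $1$ to $0$ on $[0,\frac14]$, and $\rho(\sigma_*(\varrho))=\varrho$.

The *extension* of $\phi=\mathcal I_1w+\ell$ is $\Psi(t,x)=\mathcal I_1w(t,x)+\ell(t)$; *cf.* [9]. Differentiation of the kernel shows that $\operatorname{div}(x^{-1/2}\nabla\Psi)=0$ and that, with a constant $c_0>0$,

$$
\partial_t\Psi(\cdot,x)\to\dot\phi,\qquad x^{-1/2}\partial_x\Psi(\cdot,x)\to c_0w\qquad\text{in }L^2_{\rm loc}\text{ as }x\downarrow0.
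$$

Let $B_r$ and $S_r$ be the upper half-disc and half-circle of radius $r$. *All integrals over these sets, and over the half-plane, carry the weight $x^{-1/2}$.* Put $D(r)=\int_{B_r}|\nabla\Psi|^2$ and $H(r)=\int_{S_r}|\Psi|^2$. Test the equation with $\Psi$ and with $Z\cdot\nabla\Psi$ on $B_r\cap\{x>\varepsilon\}$, and let $\varepsilon\to0$. Together with differentiation of $H$, this yields for almost every $r$

$$
\begin{aligned}
H'&=\frac H{2r}+2\int_{S_r}\Psi\cdot\partial_r\Psi,\qquad D=\int_{S_r}\Psi\cdot\partial_r\Psi-c_0\int_{-r}^r\phi\cdot w\,dt,\\
rD'&=-\frac D2+2r\int_{S_r}|\partial_r\Psi|^2-2c_0\int_{-r}^rt\,\dot\phi\cdot w\,dt .
\end{aligned}\tag{3.5}
$$

### 3.2. A Liouville theorem and a compactness lemma

**Lemma 3.2.** *Let $K_\pm$ be polyhedral cones with overlap at most $\varrho$, and let $0<\sigma<\sigma_*(\varrho)$. Suppose that $\|v\|_R\le CR^\sigma$ for $R\ge1$, that $\ddot\phi=Lv$, and that $\phi(t)\in\mathcal N_{K_\pm}(v(t))$ for almost all $\pm t>0$. Then $v$ is constant in each of the following cases:*

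*(a) $K_+=K_-$;*

*(b) $\|v\|_r\le C(1+|\log r|)$ for $r\le1$, and $\phi=\mathcal I_0v$.*

*Proof.* Let $\Psi$ be the extension; we may assume $\Psi\not\equiv0$. For almost every $t$, the function $s\mapsto\phi(s)\cdot v(t)$ has the local maximum $0$ at $s=t$. Thus $\phi\cdot v=\dot\phi\cdot v=0$ a.e., and the line integrals in (3.5) vanish. Also $H>0$, since otherwise $\Psi$ would vanish on a half-disc and, being analytic, everywhere. For $N=rD/H$ and $h=r^{-1/2}H$ we obtain Almgren's formulas

$$
rh'=2Nh,\qquad\tfrac12rN'H=\int_{S_r}|r\partial_r\Psi-N\Psi|^2.\tag{3.6}
$$

Since $|\Psi|\le C(1+|Z|)^{3/2+\sigma}$, the frequency $N$ increases to a limit $\gamma\le\frac32+\sigma$.

**I.** Assume $\gamma\ge\frac32$. The functions $\Psi_R=\Psi(R\,\cdot)/\sqrt{h(R)}$ are locally bounded in the weighted space $H^1$. Along a sequence $R\to\infty$ they converge to some $\Psi_\infty$, locally weakly in this space and locally strongly in the weighted space $L^2$. Their traces are bounded in $H^{3/4}_{\rm loc}$ and converge locally uniformly to the trace $\phi_\infty$. By (3.6), $\Psi_\infty$ is homogeneous of degree $\gamma$.

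The weighted normal derivatives converge in the sense of distributions to some $c_0v_\infty$, homogeneous of degree $\sigma'=\gamma-\frac32\ge0$. Hence $v_\infty=g_\pm|t|^{\sigma'}$ with $g_\pm\in K_\pm$, and $\phi_\infty(\pm1)$ lies in the polar cone of $K_\pm$. The even reflection of $\Psi_\infty-\mathcal I_0v_\infty$ is an entire solution of $\operatorname{div}(|x|^{-1/2}\nabla\,\cdot\,)=0$ with polynomial growth. Such a solution is a polynomial [8, Lemma 2.7]. As $\gamma$ is not an integer, $\Psi_\infty=\mathcal I_0v_\infty$.

For a cutoff function $\chi\ge0$, the quantity

$$
\int\chi|\nabla\Psi_R|^2+\tfrac12\nabla\chi\cdot\nabla|\Psi_R|^2
$$

vanishes. For $\Psi_\infty$ it equals $-c_0\int\chi\,\phi_\infty\cdot v_\infty\,dt\ge0$. By weak lower semicontinuity it is also nonpositive. Therefore the gradients converge locally strongly, $\Psi_\infty\neq0$, and $\phi_\infty\cdot v_\infty=0$.

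Let $X_\pm$ be the span of the smallest face of $K_\pm$ containing $g_\pm$. In view of (3.4), we have shown

$$
\rho(\sigma')g_\pm-g_\mp\perp X_\pm.\tag{3.7}
$$

Suppose that $\sigma'>0$, so that $\varrho<\rho(\sigma')<1$. Projecting both relations (3.7) onto $X_+\cap X_-$ shows that $g_\pm\perp X_+\cap X_-$. Multiplying them by $g_\pm$ gives $g_+\cdot g_-=\rho(\sigma')|g_\pm|^2$. Thus $|g_+|=|g_-|\ne0$ and $c(X_+,X_-)\ge\rho(\sigma')>\varrho$, a contradiction.

Hence $\gamma=\frac32$. Now (3.7) gives $(g_+-g_-)\cdot g_\pm=0$, so $g_+=g_-$. Thus $\Psi_\infty$ is a constant vector times $x^{3/2}$.

**II.** In case (b), estimate (3.3) gives $|\Psi|\le C|Z|^{3/2}|\log|Z||$ near the origin, so $N(0+)\ge\frac32$. By Step I, $N\equiv\frac32$. Thus $\Psi$ is homogeneous and a multiple of $\Psi_\infty$, and $v$ is constant.

**III.** In case (a), we use that

$$
\int_{B_{2R}}|\partial_t\Psi|^2=o(R^{5/2})\quad\text{along a sequence }R\to\infty.\tag{3.8}
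$$

For $\gamma=\frac32$ this follows from Step I and $h(R)\le CR^3$. For $\gamma<\frac32$ it follows from $D(R)\le CR^{2\gamma-1/2}$.

Fix $\tau\in\mathbb R$ and put $Y=\Psi(\cdot+\tau,\cdot)-\Psi$, $F=(1+|Y|^2)^{1/2}$ and $M(r)=r^{-1/2}\int_{S_r}F$. Then $\operatorname{div}(x^{-1/2}\nabla F)\ge x^{-1/2}F^{-3}|\nabla Y|^2$. By monotonicity of the normal cone, $x^{-1/2}\partial_xF\ge0$ at $x=0$. The divergence theorem gives

$$
r^{1/2}M'(r)\ge\int_{B_r}F^{-3}|\nabla Y|^2 .
$$

If $Y$ is not constant, then $M(r)\ge cr^{1/2}$ for large $r$, and so $\int_{B_R}|Y|^2\ge cR^{5/2}$ for large $R$. This contradicts (3.8). Hence $Y$ is constant and $v(\cdot+\tau)=v$ for every $\tau$. $\square$

**Lemma 3.3.** *Let $v_n,e_n$ be bounded in $\mathcal G$, with $e_n\to0$ and $v_n\rightharpoonup v$ in $L^2_{\rm loc}$, where $v$ is constant. Let $\phi_n=\mathcal I_1(v_n+e_n)+\ell_n$, with $\ell_n$ affine and $\dot\ell_n\cdot v_n$ bounded in $L^1_{\rm loc}$. If*

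$$
(\phi_n(t)-\phi_n(s))\cdot(v_n(t)-v_n(s))\ge0
$$

*for almost all $s,t$ in an open interval $J$, then $v_n\to v$ in $L^2_{\rm loc}(J)$.*

*Proof.* Let $\Lambda_h\phi(t)=c\,\mathrm{p.v.}\!\int_{|t-s|<h}(\phi(t)-\phi(s))|t-s|^{-5/2}ds$ be the truncation of the singular integral $\Lambda$. For $\phi\in H^{3/2}_{\rm loc}$ the principal value exists in $L^2_{\rm loc}$. The operator $\Lambda_h$ annihilates affine functions. It maps $\sqrt{2/\pi}\,|t|^{1/2}$ to $k_h$ minus the Dirac measure, where $k_h$ is continuous and $O(|t|^{-3/2})$ at infinity. With $w_n=v_n+e_n$ we thus have

$$
w_n=k_h*w_n-\Lambda_h\phi_n .
$$

The same identity for the constant $v$ gives $k_h*v=v$. Hence $k_h*w_n\to v$ in $L^2_{\rm loc}$.

Let $0\le\chi\in C_c^\infty(J)$ and let $h$ be small. Symmetrization and monotonicity yield

$$
\int\chi\,v_n\cdot\Lambda_h\phi_n\,dt\ge\frac c2\iint_{|t-s|<h}\frac{(\chi(t)-\chi(s))\,v_n(s)\cdot(\phi_n(t)-\phi_n(s))}{|t-s|^{5/2}}\,ds\,dt\ge-Ch^{1/2}.
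$$

In the last step we used the local bounds for $v_n$ in $L^2$, for $\mathcal I_1w_n$ in $H^1$, and for $\dot\ell_n\cdot v_n$ in $L^1$. It follows that $\limsup_n\int\chi|v_n|^2\le\int\chi|v|^2+Ch^{1/2}$. Now let $h\to0$. $\square$

### 3.3. Proof of Theorem 3.1

Write $w=u+e$. For a polytope $P$, let $P^c$ be the face on which $c\cdot z$ is maximal. We repeatedly use the following observation. If $\phi(t)\in\mathcal N_P(u(t))$ and $\phi(t)=\lambda(t)(c+o(1))$ with $\lambda(t)>0$, then eventually

$$
u(t)\in P^c,\qquad\phi(t)-\lambda(t)c\in\mathcal N_{P^c}(u(t)).\tag{3.9}
$$

The function $\phi-\mathcal I_0w$ is affine. Apply (3.9) on each side of $0$, first with $c=\phi(0)$ and then with $c=\pm\dot\phi(0)$. After replacing $P_\pm$ by faces, we may assume $\phi=\mathcal I_0w$.

**I. Identification of the jump.** Let $h_\pm$ be the support function of $P_\pm$. By (3.1), $\phi\cdot u=h_\pm(\phi)$ and $\dot\phi\cdot u=\frac d{dt}h_\pm(\phi)$ a.e. near $0$. So $G(r)=\int_{-r}^r\phi\cdot u\,dt$ satisfies $\int_{-r}^rt\dot\phi\cdot u\,dt=rG'-G$. The Weiss functional

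$$
W(r)=r^{-5/2}\big(D(r)+2c_0G(r)\big)-\tfrac32r^{-7/2}H(r)
$$

is bounded. The contributions of $e$ to (3.5) are $O(r^{5/2+\delta})$, and therefore

$$
W'(r)=2r^{-9/2}\int_{S_r}\big|r\partial_r\Psi-\tfrac32\Psi\big|^2+O(r^{\delta-1}).
$$

In particular, the first term on the right is integrable near $r=0$.

Let $u^0$ be a weak-$*$ limit of $u(r\,\cdot)$ along a sequence $r\to0$. Then $r^{-3/2}\Psi(r\,\cdot)\to\mathcal I_0u^0$, and this limit is homogeneous of degree $\frac32$ by the integrability just shown. Thus $u^0=z_\pm$ is constant for $\pm t>0$. Put $g=z_+-z_-$. Passing to the limit in (3.1) and using (3.4), we find $\pm g\in\mathcal N_{P_\pm}(z_\pm)$.

Hence $g\in\mathcal N_{P_+-P_-}(g)$. This makes $g$ the projection of the origin onto the affine hull of a face of $P_+-P_-$, so only finitely many values are possible. The cluster points of $r^{-3/2}\phi(r)$ as $r\downarrow0$ have the form $C_0g$, and they form a connected set. Therefore $g$ is unique, and

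$$
\phi(t)=\pm|t|^{3/2}(C_0g+o(1))\qquad\text{as }\pm t\downarrow0 .
$$

The last assertion of the theorem now follows from (3.9). We take $c=\dot\phi(0)$ for the original $\phi$ if this functional is not constant on $P$, and $c=g$ otherwise.

Next, replace $u$ by $u-\frac g2\operatorname{sgn}$, $\phi$ by $\phi\mp C_0g|t|^{3/2}$, and $P_\pm$ by $P_\pm^{\pm g}\mp\frac g2$. This preserves (3.1) and $\phi=\mathcal I_0(u+e)$. It also preserves (3.2), because for $st<0$ the second inequality follows from the first. All limits $u^0$ are now constant. Lemma 3.3, applied on both sides of $0$, and boundedness of $u$ show that the convergence is strong in $L^2(-1,1)$. Consequently, the oscillation

$$
E(t,r)=\min_{z\in\mathbb R^m}\|u(t+\cdot)-z\|_r
$$

satisfies $E(0,r)\to0$ as $r\to0$.

**II. Exclusion of slowly decaying oscillations.** We claim that there are no sequences $t_n\to0$, $r_n\to0$ such that $\varepsilon_n=E(t_n,r_n)$ satisfies

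$$
\varepsilon_n\to0,\qquad\varepsilon_nr_n^{-\sigma}\to\infty,\qquad E(t_n,Rr_n)\le2R^\sigma\varepsilon_n\quad\text{for }R\ge1,\tag{3.10}
$$

and one of the following holds:

(a) $t_n\neq0$ and $r_n/|t_n|\to0$;

(b) $t_n=0$ and $E(0,Rr_n)\le2\varepsilon_n$ for $R\le1$.

Suppose otherwise. We pass to subsequences without further mention. In case (a) we may assume $t_n>0$, so that only $P_+$ is relevant. In case (b) both polytopes are relevant. The mean $\bar z_n$ of $u$ over $(t_n-r_n,t_n+r_n)$ has distance $O(\varepsilon_n)$ from each relevant polytope, and we may assume that it converges.

Describe the relevant polytopes by finitely many linear inequalities. For each of them, the slack at $\bar z_n$ divided by $\varepsilon_n$ is either bounded or tends to $+\infty$. The inequalities of the first kind are all equalities at $\lim\bar z_n$. Let $z_n$ be the projection of $\bar z_n$ onto the affine space that these equalities define. Then $|z_n-\bar z_n|\le C\varepsilon_n$. For large $n$, the point $z_n$ lies in the relevant polytopes, and their tangent cones $K_\pm$ at $z_n$ do not depend on $n$. Moreover, $(P_\pm-z_n)/\varepsilon_n$ agrees with $K_\pm$ in a ball whose radius tends to infinity.

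Let $\bar e_n$ be the mean of $e$ over the same interval, and define

$$
v_n(t)=\frac{u(t_n+r_nt)-z_n}{\varepsilon_n},\quad e_n(t)=\frac{e(t_n+r_nt)-\bar e_n}{\varepsilon_n},\quad\phi_n(t)=\frac{\phi(t_n+r_nt)}{\varepsilon_nr_n^{3/2}} .
$$

Comparison of means on dyadic intervals gives $\|v_n\|_R\le CR^\sigma$ for $R\ge1$. In case (b) it also gives $\|v_n\|_R\le C(1+|\log R|)$ for $R\le1$. Since $e$ is bounded, (3.2) holds for all $t$ if $s$ is small. Together with $r_n^\delta/\varepsilon_n\to0$, this yields

$$
|e_n(t)|\le o(1)\big((1+|t|)^\delta+|v_n(t)|\big).
$$

We have $\phi_n=\mathcal I_1(v_n+e_n)+\ell_n$ with $\ell_n$ affine, and we may assume $v_n\rightharpoonup v$ in $L^2_{\rm loc}$.

Consider case (a), in which $\ell_n$ may be unbounded. Let $\tau_1,\dots,\tau_l$ generate $K_+$. On each bounded interval and for large $n$, we have $v_n\in K_+$ and $\phi_n\cdot v_n\ge0$. Outside a subset whose measure tends to zero, we also have $\phi_n\in\mathcal N_{K_+}(v_n)$, and hence $\tau_i\cdot\phi_n\le0$. Using such points on both sides of $[-R,R]$, we obtain for the affine functions $\lambda_{in}=\tau_i\cdot\ell_n$ that

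$$
\lambda_{in}(0)+R|\dot\lambda_{in}|\le C_R\qquad\text{for every }R\text{ and all large }n.
$$

So either $\lambda_{in}$ converges, in which case we write $i\in J_0$, or $\lambda_{in}(0)\to-\infty$ and $\dot\lambda_{in}=o(\lambda_{in}(0))$. The cone $K'$ generated by the $\tau_i$ with $i\in J_0$ is a face of $K_+$. Indeed, a nonnegative combination of generators has bounded product with $\ell_n(0)$ exactly when it involves only indices in $J_0$.

Write $v_n=\sum_i\alpha_{in}\tau_i$ with measurable coefficients $0\le\alpha_{in}\le C|v_n|$. From $\phi_n\cdot v_n\ge0$ we get, on $[-R,R]$ and for large $n$,

$$
\sum_{i\notin J_0}\alpha_{in}|\lambda_{in}(0)|\le C_R|v_n|,\qquad\sum_{i\in J_0}\alpha_{in}\,\tau_i\cdot\phi_n\ge0.\tag{3.11}
$$

The first inequality implies $v\in K'$ and $|\dot\ell_n\cdot v_n|\le C_R|v_n|$. The projections of $\ell_n$ onto the span of $K'$ converge to an affine function $\ell$. Put $\phi_\infty=\mathcal I_1v+\ell$. For $i\in J_0$, the functions $\tau_i\cdot\phi_n$ converge locally uniformly to $\tau_i\cdot\phi_\infty$, which is therefore nonpositive. The second inequality in (3.11) gives $\phi_\infty\cdot v\ge0$. Thus $\phi_\infty\in\mathcal N_{K'}(v)$, and $v$ is constant by Lemma 3.2(a).

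In case (b) we have $\phi_n=\mathcal I_0(v_n+e_n)$, since $\mathcal I_0$ annihilates constants on the line $x=0$. The logarithmic bound makes $|s|^{-1/2}(v_n+e_n)$ uniformly integrable near $0$. Hence $\ell_n$ converges and $\phi_n\to\mathcal I_0v$ locally uniformly. The preceding argument, now with all indices in $J_0$, gives $\mathcal I_0v\in\mathcal N_{K_\pm}(v)$ for $\pm t>0$. So $v$ is constant by Lemma 3.2(b).

In both cases Lemma 3.3 yields $v_n\to v$ in $L^2(-1,1)$. In case (b) we apply it on both sides of $0$ and use the logarithmic bound near $0$. This contradicts $\min_z\|v_n-z\|_1=1$ and proves the claim.

**III. Conclusion.** Suppose that $r^{-\sigma}E(0,r)$ is unbounded. Choose $r_n$ at which $E(0,r)/(r^\sigma+1/n)$ reaches at least half of its supremum over $r>0$. These suprema tend to infinity, so $r_n\to0$. By Step I, conditions (3.10) and (b) hold, which is impossible. Thus $E(0,r)\le Cr^\sigma$, and consequently

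$$
E(t,r)\le C(1+|t|/r)^{\sigma+1/2}\,r^\sigma.\tag{3.12}
$$

Now suppose that for every $n$ there is $t_n$ with $|t_n|^\sigma\le n^{-2}$ and $\sup_rr^{-\sigma}E(t_n,r)>n$. Let $r_n$ be the largest radius with $E(t_n,r_n)=nr_n^\sigma$. By (3.12), $|t_n|/r_n\to\infty$, and so $\varepsilon_n\le1/n$ for large $n$. Then (3.10) and (a) hold, which is again impossible.

Hence $E(t,r)\le Cr^\sigma$ for all $t$ near $0$ and all $r>0$. Campanato's characterization of $C^\sigma$ completes the proof. $\square$

## 4. Proofs of the main results

### 4.1. Auxiliary results on the switching function

Optimality plays no role in this subsection, and $u\in L^\infty(I,\mathbb R^m)$ is arbitrary. A Banach space valued function $\mathfrak m(\nu)$, $|\nu|\ge1$, is a *symbol of order* $\alpha$ if $\|\mathfrak m^{(l)}(\nu)\|\le C_l|\nu|^{\alpha-l}$ for all $l\geq0$. A symbol of any order that is $O(|\nu|^\alpha)$ has order $\alpha+\varepsilon$ for every $\varepsilon>0$, by interpolation of derivatives on dyadic intervals.

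For a measurable function $a$ on $\Omega$ with the same positive bounds as $\xi$, put

$$
R(\nu)=(\mathrm i\nu a^{-1}+A)^{-1},\qquad z_i(\nu)=a^{-1}R(\nu)b_i .
$$

The operator $-aA$ generates a symmetric sub-Markovian semigroup on $L^2(dx/a)$. For $1<r<\infty$, this semigroup is bounded and analytic on $L^r(dx/a)$, with constants depending only on $r$ [14, Theorem 1.4.2]. Since $R'=-\mathrm iRa^{-1}R$, the symbols $R$ and $AR$ have orders $-1$ and $0$ in $\mathcal L(L^r)$. By (2.3), $R$ has order $-\frac7{16}$ in $\mathcal L(L^4,W^{1,q})$.

**Lemma 4.1.**

1. *Uniformly in $a$, the symbol $Rb_i$ has order $-\frac34$ in $L^2$, order $-\frac58$ in $L^4$, and order $-\frac1{16}$ in $W^{1,q}$.*
2. *Uniformly for $a$ and $\omega$ in bounded subsets of $W^{1,q}$, we have $\|z_i(\nu)\|_{L^1}\le C|\nu|^{-1}$ and*

$$
M_{ij}(\nu):=\int_\Omega\omega\,\overline{z_i(\nu)}\,z_j(\nu)\,dx=|\nu|^{-3/2}\int_\Sigma\frac{\omega\,b_ib_j}{\sqrt{2a\,\mathbf n\cdot\mu\mathbf n}}\,dS+O\big(|\nu|^{-2+\frac1{2q}}\big).
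$$

*If $a$ and $\omega$ are constant, the remainder is $O(|\nu|^{-2})$.*

*Proof.* Write $b=b_i$, $\ell=|\nu|^{-1/2}$, $w=R(\nu)b$ and $\|\zeta\|_\nu^2=|\nu|\|\zeta\|_{L^2}^2+\|\nabla\zeta\|_{L^2}^2$. The modulus of the quadratic form of $\mathrm i\nu a^{-1}+A$ is at least $c\|\cdot\|_\nu^2$. The trace inequality

$$
\|\zeta\|_{L^2(\Sigma)}^2\le C\|\zeta\|_{L^2}\|\zeta\|_{W^{1,2}}\tag{4.1}
$$

therefore gives $\|w\|_\nu\le C\ell^{1/2}$ and $\|w\|_{L^2}\le C\ell^{3/2}$.

By Assumption 2.1, $w\in W_D^{1,q}\subset L^\infty$. Test with $|w|^2\bar w$ and take real and imaginary parts. The trace inequality in $W^{1,1}$ yields

$$
|\nu|\|w\|_{L^4}^4+\|w\nabla w\|_{L^2}^2\le C\int_\Sigma|w|^3dS\le C\|w\|_{L^2}\big(\|w\nabla w\|_{L^2}+\|w\|_{L^4}^2\big).
$$

Thus $|\nu|\|w\|_{L^4}^4\le C\|w\|_{L^2}^2$, which is the bound in $L^4$. Derivatives are estimated by means of $R'=-\mathrm iRa^{-1}R$. In particular, $R'b$ has order $-\frac{17}{16}$ in $W^{1,q}$. Integration from $\pm\infty$ completes the first part.

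For the second part we construct a boundary layer. Let $\mathsf d$ be the distance to $\partial\Omega$. Extend $b$ to a Lipschitz function supported in a neighbourhood of $\Sigma$ in which $\mathsf d$ is $C^2$ and $\mu$ is Lipschitz. There, put $\mu_0=\nabla\mathsf d\cdot\mu\nabla\mathsf d$ and $K=(\mathrm i\nu/(a\mu_0))^{1/2}$, with $\operatorname{Re}K=|K|/\sqrt2$. Define

$$
\tilde w=\frac{b\,e^{-K\mathsf d}}{\mu_0K},\qquad F=-\frac{b\,e^{-K\mathsf d}}{\mu_0}\,\mu\nabla\mathsf d,\qquad G=(1+|\nabla a|)\,e^{-c\,\mathsf d/\ell}\,\mathbf 1_{\operatorname{supp}b},
$$

with a small $c>0$. Then $F\cdot\mathbf n=b$ on $\partial\Omega$, and differentiation gives

$$
|\mu\nabla\tilde w-F|+\ell\,|\mathrm i\nu a^{-1}\tilde w-\operatorname{div}F|\le C\ell G .
$$

By Hölder's inequality, $\|G\|_{L^2}\le C\ell^{1/2-1/q}$. The residual of $\tilde w$ therefore has norm at most $C\ell^{3/2-1/q}$ in the dual of $\|\cdot\|_\nu$. Consequently

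$$
\|w-\tilde w\|_{L^2}\le C\ell^{5/2-1/q}.
$$

Since $\|\tilde w\|_{L^1}\le C\ell^2$ and $q>2$, the $L^1$-bound follows. Furthermore,

$$
M_{ij}=\ell^2\int_\Omega\frac{\omega\,b_ib_j}{a\mu_0}\exp\Big(-\sqrt{\frac2{a\mu_0}}\,\frac{\mathsf d}\ell\Big)dx+O(\ell^{4-1/q}).
$$

In normal coordinates, a $W^{1,q}$-function on the level set $\{\mathsf d=h\}$ differs from its boundary trace by $O(h^{1-1/q})$ in $L^1$. Replacing all coefficients and the Jacobian by their boundary values thus costs another $O(\ell^{4-1/q})$. Integration in the normal direction gives the formula. For constant $a$ and $\omega$ the argument works with $q=\infty$. $\square$

The next result is the precise form of (1.1).

**Proposition 4.2.** *The functions $y$ and $\omega$ are locally bounded on $I$ with values in $W^{1,q}$. Moreover, $\kappa\in C^\delta_{\rm loc}(I)$ and $\psi\in C^{3/2}_{\rm loc}(I)$. For every $\zeta\in C_c^\infty(I)$ and every smooth map $\Phi$ on $\mathbb R^m$, the function*

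$$
f=\Lambda\big(\zeta\,\Phi(\psi)\big)+\zeta\,\Phi'(\psi)\,\kappa u\tag{4.2}
$$

*is bounded and of class $C^\delta$ on $\mathbb R$.*

*Proof.* Let $I'\Subset I$ be an arbitrary open interval, and let $\chi\in C_c^\infty(I)$ equal $1$ near $\overline{I'}$. Let $\vartheta$ generate a dyadic partition of unity, with support in $\{\frac12\le|\nu|\le2\}$. For $t_0\in I'$ and $\lambda\ge2$ set

$$
[\mathfrak m,F]=\big(k_\lambda*(\chi F)\big)(t_0),\qquad\hat k_\lambda(\nu)=\vartheta(\nu/\lambda)\,\mathfrak m(\nu).
$$

All estimates below are uniform in $t_0$. If $\mathfrak m$ has order $\alpha$, then all moments of $k_\lambda$ vanish and $\|k_\lambda(t)\|\le C_l\lambda^{1+\alpha}(1+\lambda|t|)^{-l}$ for every $l$. Hence, for a polynomial $F_0$ and $G\in L^r_{\rm loc}(I)$,

$$
\|F(t)-F_0(t)\|\le|t-t_0|^\gamma G(t)\quad\Longrightarrow\quad[\mathfrak m,F]=O(\lambda^{\alpha-\gamma+1/r}).\tag{4.3}
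$$

Also $[\mathfrak m,\partial_tF]\simeq[\mathrm i\nu\mathfrak m,F]$, where $\simeq$ means equality up to $O(\lambda^{-l})$ for every $l$. Conversely, $[1,F]=O(\lambda^{-\gamma})$ with non-integer $\gamma>0$ implies $F\in C^\gamma_{\rm loc}(I')$. This is the Littlewood–Paley characterization of Hölder spaces.

**I. The state.** Freeze the coefficient $a=\xi(y(t_0))$ and introduce the Kirchhoff transform $V=\int_0^y\xi$. Then

$$
y=y(t_0)+a^{-1}(V-V(t_0))+r_1,\qquad|r_1|\le C|y-y(t_0)|^2 .
$$

Equation (Eq) becomes $a^{-1}\partial_tV+AV=Bu-\partial_tr_1$. Therefore

$$
[\mathfrak m,V]\simeq[\mathfrak mRB,u]-[\mathrm i\nu\,\mathfrak mR,r_1].\tag{4.4}
$$

If $y\in C^\gamma_{\rm loc}(I,L^4)$, then $\|r_1(t)\|_{L^4}\le C|t-t_0|^{\gamma+\theta}$ by (2.1). So $[1,V]=O(\lambda^{-5/8}+\lambda^{-\gamma-\theta})$ in $L^4$. Starting from $\gamma=\theta$, finitely many iterations give $y\in C^{5/8}_{\rm loc}(I,L^4)$.

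Reading (4.4) in $W^{1,q}$, we now find $[1,V]=O(\lambda^{-1/16})$. Thus $V$ and $y$ are locally bounded in $W^{1,q}$.

**II. The adjoint state.** We have $-\partial_tp+aAp=F$ with $F=y-y_d-(\xi(y)-a)Ap$. Hence

$$
[\mathfrak m,p]\simeq[\mathfrak m\,R(-\nu)a^{-1},F].\tag{4.5}
$$

Take $\mathfrak m=A$. By (2.1), (2.2) and (4.3), $[1,Ap]=O(\lambda^{-\theta+1/r})$ in $L^r$. So $Ap$ is locally bounded in time with values in $L^r$, for every $r<\infty$.

Fix $\gamma$ with $\max\{\frac9{16},2\delta\}<\gamma<\frac58$. By interpolation, $y\in C^\gamma_{\rm loc}(I,L^{4+\varepsilon})$ for some $\varepsilon>0$. Hölder's inequality gives $\|F(t)-F(t_0)\|_{L^4}\le C|t-t_0|^\gamma$. By (4.5) and the adjoint equation,

$$
Ap,\ \partial_tp\in C^\gamma_{\rm loc}(I,L^4).
$$

In $L^4$ we thus have $[1,\partial_tp]=O(\lambda^{-\gamma})$ and $A[1,\partial_tp]\simeq[\mathrm i\nu,Ap]=O(\lambda^{1-\gamma})$. By (2.3), $[1,\partial_tp]=O(\lambda^{9/16-\gamma})$ in $W^{1,q}$, so $\partial_tp$ is locally bounded in this space.

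Since $W^{1,q}$ is an algebra, the same holds for $Ap=(\partial_tp+y-y_d)/\xi(y)$ and for $\omega$. By (4.1), the traces of $y$ and $\omega$ belong to $C^{\gamma/2}_{\rm loc}(I,L^2(\Sigma))$. This proves $\kappa\in C^\delta_{\rm loc}(I)$.

**III. The switching function.** Taylor expansion gives $F=F_0+\omega(t_0)y-y_d+r_2$, with $F_0$ independent of $t$ and

$$
|r_2|\le C|y-y(t_0)|\,\big(|y-y(t_0)|+|Ap-Ap(t_0)|\big).
$$

By the previous steps, $\|r_1(t)\|_{L^2}+\|r_2(t)\|_{L^2}\le C|t-t_0|^{9/8}$. Symmetry of $A$ implies $\langle b_i,R(-\nu)a^{-1}F\rangle=\int_\Omega\overline{z_i(\nu)}\,F\,dx$.

Let $\mathfrak m$ be a scalar symbol of order $\alpha$. Apply (4.5) with $\mathfrak mB^*$, express $y$ through $V$ and $r_1$, and use (4.4). The terms containing $r_1$ or $r_2$ are $O(\lambda^{\alpha-3/4-9/8})$. The term containing $y_d$ obeys the same bound, because $y_d$ is Lipschitz with values in $L^\infty$ and $z_i$ has order $-\frac78$ in $L^1$. Thus

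$$
[\mathfrak m,\psi]=-[\mathfrak mM,u]+O(\lambda^{\alpha-15/8}),
$$

where $M$ is formed with $\omega(t_0)$. By Lemma 4.1 and the choice of $\delta$, the symbol $M-\kappa(t_0)|\nu|^{-3/2}$ has order $-\frac32-\delta$. Since $\kappa\in C^\delta_{\rm loc}$, we arrive at

$$
[\mathfrak m,\psi]=-[\mathfrak m|\nu|^{-3/2},\kappa u]+O(\lambda^{\alpha-3/2-\delta}).\tag{4.6}
$$

The choice $\mathfrak m=1$ shows that $\psi\in C^{3/2}_{\rm loc}(I)$.

Finally, let $I'\supset\operatorname{supp}\zeta$. As $\psi$ is locally Lipschitz, $\zeta\Phi(\psi)$ differs from $\zeta(t_0)\Phi'(\psi(t_0))\psi$ by an affine function and a term $O(|t-t_0|^2)$. So (4.3) and (4.6) give

$$
[|\nu|^{3/2},\zeta\Phi(\psi)]+[1,\zeta\Phi'(\psi)\kappa u]=O(\lambda^{-\delta}).
$$

The left-hand side is the Littlewood–Paley block of $f$ at $t_0$. Hence $f\in C^\delta_{\rm loc}(I')$. Outside $\operatorname{supp}\zeta$, the function $f$ is smooth and decays at infinity together with its derivative. $\square$

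### 4.2. Auxiliary results on the seven functionals

Let $\bar u$ be stationary and let $t_0$ be as in Theorem 2.3. Put $\kappa_0=\kappa(t_0)$, and choose $\zeta\in C_c^\infty(I)$ equal to $1$ near $t_0$. We show that $\bar u$ is Lipschitz near $t_0$, or that Theorem 3.1 applies after translating $t_0$ to the origin. The pointwise conditions below follow from the chain rule for convex subdifferentials; *cf.* [10, 18]. As usual, $\operatorname{sign}0=[-1,1]$.

**The cases $k=1,4,6$.** There are constants $\beta_i\ge0$, positive unless $\bar u_i\equiv0$, such that

$$
\psi_i(t)\in\beta_i\operatorname{sign}\bar u_i(t)+\mathcal N_{[u_{a,i},u_{b,i}]}(\bar u_i(t)).\tag{4.7}
$$

Put $P_i=\{0\}$ if $\bar u_i\equiv0$. Otherwise, let $P_i$ be the set of control values compatible with $\psi_i(t_0)$ in (4.7). It is a point, or $[u_{a,i},0]$, or $[0,u_{b,i}]$. For $P=\prod_iP_i$, continuity of $\psi$ gives $\psi(t)-\psi(t_0)\in\mathcal N_P(\bar u(t))$ near $t_0$.

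Take $f$ from (4.2) with $\Phi=\mathrm{id}$, and set

$$
\phi=\kappa_0^{-1}(\zeta\psi-\psi(t_0)),\qquad w=\kappa_0^{-1}(\zeta\kappa\bar u-f+f(t_0)).\tag{4.8}
$$

Then $\ddot\phi=Lw$. With $u=\bar u$, extended by zero, (3.1) holds for the inner product $\kappa_0$. The error $e=w-u$ satisfies (3.2) because $\kappa$ and $f$ are of class $C^\delta$. The overlap of $P$ is at most $\varrho_k(t_0)$.

**The case $k=2$.** Each component either vanishes identically or equals $\operatorname{Proj}_{[u_{a,i},u_{b,i}]}(\|\bar u_i\|_{L^2(I)}\psi_i/\beta)$. So $\bar u$ is locally Lipschitz.

**The case $k=3$.** Here $\bar u(t)$ maximizes $\psi(t)\cdot v-\beta|v|_2$ over $v\in U$. For a vector $\psi$ with $|\psi|_2\ge\beta$, let $\lambda(\psi)>0$ be the smallest solution of $|\operatorname{Proj}_{\lambda U}\psi|_2=\beta$, and put

$$
v(\psi)=\operatorname{Proj}_U(\psi/\lambda(\psi))\in\partial U .
$$

As a function of $\lambda^2$, the quantity $|\operatorname{Proj}_{\lambda U}\psi|_2^2$ has slope at least $\min_i\min\{u_{a,i}^2,u_{b,i}^2\}$ until it reaches $|\psi|_2^2$. Hence $\lambda(\cdot)$ and $v(\cdot)$ are locally Lipschitz. The set of maximizers is $\{0\}$, $[0,v(\psi)]$ or $\{v(\psi)\}$, according as $|\psi|_2$ is less than, equal to or greater than $\beta$.

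If $|\psi(t_0)|_2\ne\beta$, then $\bar u$ is therefore Lipschitz near $t_0$. Otherwise, extend $v(\cdot)$ to a Lipschitz map near $\psi(t_0)$. Then $\bar u=u\,v(\psi)$ with a scalar function $u$ such that

$$
\Phi(\psi):=|\psi|_2^2-\beta^2\in\mathcal N_{[0,1]}(u).
$$

Near $t_0$, the coefficient of $u$ in (4.2) is $2\psi\cdot\kappa v(\psi)$. It is of class $C^\delta$, and it is positive at $t_0$ because $v(\psi(t_0))$ is a positive multiple of $\psi(t_0)$. After normalization as in (4.8), Theorem 3.1 applies with $P=[0,1]$ and $\varrho=0$.

**The cases $k=5,7$.** Now $\bar u(t)$ maximizes $\psi(t)\cdot v-\frac{c_k}2|v|_1^2$ over $U$. For $m=1$ this gives the locally Lipschitz function $\bar u=\operatorname{Proj}_U(\psi/c_k)$, so let $m\ge2$. Relation (4.7) holds with $\eta(t)$ in place of $\beta_i$.

We first show that $|\eta(t)-\eta(s)|\le|\psi(t)-\psi(s)|_\infty$. Suppose that $\eta(t)>\eta(s)+|\psi(t)-\psi(s)|_\infty$. Whenever $\bar u_i(t)\ne0$, the number $\psi_i(s)$ has the sign of $\bar u_i(t)$, and $|\psi_i(s)|>\eta(s)$. So $\bar u_i(s)$ equals the corresponding bound. Hence $|\bar u(s)|_1\ge|\bar u(t)|_1$, a contradiction. Thus $\eta$ is locally Lipschitz.

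Let $J=\{i:|\psi_i(t_0)|=\eta(t_0)\}$. The components outside $J$ are constant near $t_0$, with values in $\{u_{a,i},0,u_{b,i}\}$. We have $\eta(t_0)>0$, since otherwise $\psi(t_0)=0$ and $t_0$ would be exceptional. So the components in $J$ do not change sign near $t_0$. If $|J|\le1$, then $\bar u$ is Lipschitz there.

If $|J|\ge2$, let $U'$ be the box of all $v\in U$ with the given constant components outside $J$ and with $\psi_i(t_0)v_i\ge0$ for $i\in J$. Put

$$
P(t)=\{v\in U':\ c_k|v|_1=\eta(t)\}.
$$

Then $\psi(t)-\psi(t_0)\in\mathcal N_{P(t)}(\bar u(t))$, because $\psi(t_0)\cdot v$ is constant on $P(t)$. The set $P(t)$ is a hyperplane section of $U'$. As $t_0$ is not exceptional, the hyperplane contains no vertex of $U'$ for $t$ near $t_0$. Hence these polytopes have the same normal fan, and their vertices depend affinely on $\eta(t)$.

Let $\Theta_t\colon P(t_0)\to P(t)$ be the piecewise affine homeomorphism between the barycentric subdivisions, where the centre of a face is the mean of its vertices. It preserves normal cones, and $\Theta_t=\mathrm{id}+(\eta(t)-\eta(t_0))\Theta'$ with a fixed Lipschitz map $\Theta'$. Define $\phi$ and $w$ by (4.8), and put $u(t)=\Theta_t^{-1}(\bar u(t))$ near $t_0$ and $u=0$ elsewhere. Then (3.1) holds with $P_\pm=P(t_0)$, and $e=w-u$ satisfies (3.2). The overlap of $P(t_0)$ is at most $\varrho_k(t_0)$.

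### 4.3. Proofs of Theorem 2.3, Corollary 2.4 and Theorem 2.5

*Proof of Theorem 2.3.* The first part follows from Theorem 3.1 and Section 4.2. For the second part, let $k\in\{1,4,6\}$. A linear functional that is not constant on $\prod_iP_i$ has a nonzero coefficient for some nondegenerate factor $P_i$. By the last assertion of Theorem 3.1, $\bar u_i$ equals opposite endpoints of $P_i$ on the two sides of $t_0$. For $k=3$ the same argument applies to $P=[0,1]$. $\square$

*Proof of Corollary 2.4.* The function $\psi$ is continuous on $\bar I$ with $\psi(T)=0$, so $\bar u$ vanishes near $T$. To treat $t_0=0$, extend control and state by zero to $(-1,0)$, and the target by $y_d(0)$. Proposition 4.2 applies on $(-1,T)$, and the new adjoint state extends the old one. The reduction of Section 4.2 then works at $t_0=0$, with $P_+=P$ and $P_-=\{0\}$. Compactness of $[0,T]$ finishes the proof. $\square$

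*Proof of Theorem 2.5.* The $i$-th row of $\kappa$ has no off-diagonal entries. So $\phi=\zeta\psi_i-\psi_i(t_0)$ satisfies

$$
\Lambda\phi=f_i-\kappa_{ii}\bar u_i,\qquad\phi\in\mathcal N_{P_i}(\bar u_i)\qquad\text{near }t_0 .
$$

We may assume that $P_i$ is not a point. By Theorem 3.1 in dimension one, $\bar u_i$ is either a step between the endpoints of $P_i$ or continuous near $t_0$.

In the second case $\bar u_i$ locally avoids one endpoint, say the lower one. Then $\phi\ge0$ and $\Lambda\phi\ge f_i-\kappa_{ii}\max P_i$, with equality where $\phi>0$. This is an obstacle problem for $(-\partial_t^2)^s$ with $s=\frac34$. By [7, Theorem 2.5], bounded continuous solutions are locally of class $C^{1+s}$ if the obstacle is in $C^\gamma$ and the right-hand side is in $C^{\gamma-2s}$ for some $\gamma>1+s$. We take $\gamma=\frac32+\delta$. Hence $\phi\in C^{7/4}$, so $\Lambda\phi$ and $\bar u_i$ are of class $C^{1/4}$ near $t_0$.

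For the expansion, translate and reflect so that $t_0=0$ and the singular arc contains $(0,h]$, with $h$ small. A step is impossible here, so $\bar u_i$ is continuous near $[0,h]$. By (4.7), $\psi_i$ is constant on $(0,h)$. Let $w$ be $\zeta\kappa_{ii}\bar u_i-f_i$ minus its value at $0$. This function is bounded, it satisfies $Lw=0$ on $(0,h)$, and $|w(s)|\le C|s|^\delta$ for $s<0$. The Poisson formula for $L$, see [6], reads

$$
w(t)=\frac{(t(h-t))^{1/4}}{\sqrt2\,\pi}\int_{\mathbb R\setminus(0,h)}\frac{w(s)\,ds}{|s|^{1/4}|s-h|^{1/4}|t-s|},\qquad0<t<h .
$$

Since $\delta>\frac14$, the integral converges at $t=0$. For $t\le h/2$, it differs from its value at $0$ by at most

$$
Ct+C\int_0^\infty\frac{t\,s^{\delta-5/4}}{t+s}\,ds\le Ct^{\delta-1/4}.
$$

Thus $w(t)=ct^{1/4}+O(t^\delta)$. The claim follows because $\kappa_{ii}$ and $f_i$ are of class $C^\delta$. $\square$

### 4.4. Limitations

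The general theorem gives no information at times where $\kappa$ fails to be positive definite, or at the exceptional times of $j_5$ and $j_7$. We prove that jumps are isolated, but we do not exclude an accumulation of junctions at which the control is continuous. For overlapping actuators we do not prove regularity at the endpoint exponent $\sigma_*$, and sharpness is established only in the setting of Theorem 2.6. Finally, the boundary layer in Lemma 4.1 uses Lipschitz continuity of the $b_i$, so characteristic functions are not covered.

## 5. An explicit illustration

We prove Theorem 2.6 by prescribing the control and constructing a matching target. Here $\kappa$ is a constant positive definite matrix. After changing the signs of $b_2$ and $u_2$ if necessary, we may assume $\kappa_{12}\ge0$. Put

$$
g_+=\kappa_{11}^{-1/2}(1,0),\qquad g_-=\kappa_{22}^{-1/2}(0,1),\qquad\varrho=g_+\cdot\kappa g_-,\qquad\sigma=\sigma_*(\varrho).
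$$

**The control.** Fix $0<t_-<t_0<t_+<T$. Choose a continuous $\bar u$, smooth away from these three points and with values in the interior of $U$, with the following properties.

- The component $\bar u_1$ is positive on $(t_0,t_+)$ and zero elsewhere. The component $\bar u_2$ is positive on $(t_-,t_0)$ and zero elsewhere.
- For small $\pm(t-t_0)>0$ we have $\bar u=g_\pm|t-t_0|^\sigma$.
- Near $t_\pm$, on the side facing $t_0$, we have $\bar u=g_\pm|t-t_\pm|^{1/4}$.

Let $p^0$ and $\psi^0$ be the adjoint state and switching function of $\bar u$ for the target zero. In the proof of Proposition 4.2 we now have $r_1=r_2=0$. By Lemma 4.1, $M-\kappa|\nu|^{-3/2}$ has order $-2+\varepsilon$ for every $\varepsilon>0$. Since $\bar u\in C^\sigma$, estimate (4.3) yields

$$
\psi^0-\kappa\,\mathcal I_1\bar u\in C^2(I).\tag{5.1}
$$

Moreover, $\psi^0$ is smooth up to $0$ and $T$, by the smoothing property of $e^{-tA}$ and because $\bar u$ has compact support in $I$.

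**The switching function.** We construct a function $\psi$ with $\psi_i\in\beta\operatorname{sign}\bar u_i$. Near $t_0$, set

$$
\psi=(\beta,\beta)+C_\sigma\,\kappa(\varrho g_\pm-g_\mp)\,|t-t_0|^{3/2+\sigma}\qquad\text{for }\pm(t-t_0)\geq0 .
$$

This has the required property, since

$$
g_\pm\cdot\kappa(\varrho g_\pm-g_\mp)=0,\qquad g_\mp\cdot\kappa(\varrho g_\pm-g_\mp)=\varrho^2-1<0 .
$$

Near $t_+$ and $t_-$, respectively, take

$$
\psi=(\beta,0)-C_{1/4}\,\kappa g_+(t-t_+)_+^{7/4},\qquad\psi=(0,\beta)-C_{1/4}\,\kappa g_-(t_--t)_+^{7/4}.
$$

Near any other time a constant will do, and near $0$ and $T$ we take zero. The conditions $\psi_i\in\beta\operatorname{sign}\bar u_i$ are convex. We may therefore join these pieces by a smooth partition of unity that leaves them unchanged near $0$, $t_-$, $t_0$, $t_+$ and $T$.

By (3.4), $\psi-\kappa\mathcal I_1\bar u$ is smooth. Together with (5.1), this shows that $h=\psi^0-\psi$ belongs to $C^2(\bar I)$. Also $h(T)=0$.

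**The target.** By linear independence of the actuators, there are smooth functions $\zeta_1,\zeta_2$, supported near $\Sigma$ and with vanishing conormal derivative, such that $\langle b_i,\zeta_l\rangle=\delta_{il}$. The target

$$
y_d=\sum_{l=1}^2\big(\dot h_l\,\zeta_l-h_l\,A\zeta_l\big)
$$

is Lipschitz. Its adjoint state is $p^0+\sum_lh_l\zeta_l$, so its switching function is $\psi^0-h=\psi$. Hence $\bar u$ is stationary. The control-to-state map is linear and injective, so the problem is strictly convex, and $\bar u$ is its unique solution. $\square$
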